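# Random Fields on Graphs and Independent Samples: a Sharp Inequality for Symmetric Statistics, with Applications to Non-parametric Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Most estimators do not use the order of the observations. We show that the i.i.d. tail bounds of every such estimator carry over to Gaussian random fields on arbitrary graphs. The basis is the inequality $\mathbb E F(Z)\le C(\mathbb E F(Z')^q)^{1/q}$, where $Z$ is the field, $Z'$ is an i.i.d. sample with the same marginal law and $F\ge0$ is any symmetric function. It holds for every $q>1+\|\Sigma-I\|$, where $\Sigma$ is the non-singular correlation matrix of the field. This range is optimal, and $C$ is explicit and independent of the sample size. Using concliques, we prove an inequality of the same form for Markov random fields with bounded degrees and interactions under Dobrushin's condition. We also show that the unordered Gaussian field and the i.i.d. sample are mutually contiguous, and we identify the limit of their likelihood ratio. As applications, we compare empirical processes over arbitrary function classes and obtain the i.i.d. rates for least-squares regression.

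**Classification.** Primary: 62G08, 60G60, 60E15; Secondary: 62M40, 62B15.

## 1. Introduction

This article concerns data $Z=\{Z(s):s\in V\}$ indexed by the $n$ nodes of a finite graph. The motivating example is the regression model

$$Y(s)=m(X(s))+\varsigma(X(s))\,\varepsilon(s),\qquad s\in V. \tag{1.1}$$

For i.i.d. data this model has a distribution-free theory, see Györfi et al. (2002). Krebs (2016) extends parts of that theory to fields on $\mathbb Z^N$ with equal marginals. For a linear sieve of dimension $K$, he gives an estimation error of order $K\log n/n^{1/(2N)}$ under $\alpha$-mixing and $K(\log n)^{N+2}/n$ under $\beta$-mixing.

The applications which Krebs proposes and simulates are Gaussian Markov random fields on irregular graphs, and these lie outside his theorems. Even on the lattice, his $\beta$-mixing condition excludes the stationary conditional autoregression, because it forces stationary fields to be finitely dependent (Bradley, 1989).

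Dependence is usually handled by reworking each proof. Yu (1994), Chen and Christensen (2015), Barrera and Gobet (2021) and Kurisu and Matsuda (2024) use blocking under $\beta$-mixing. Arcones (1994) treats empirical processes of stationary Gaussian sequences under bracketing conditions. Under Dobrushin's condition, Dagan et al. (2019) prove learning bounds, and the preprint arXiv:2612.24970 obtains sharp rates for Vapnik–Chervonenkis classes.

We compare the distributions of the samples instead. A dependent field and an i.i.d. sample typically become mutually singular as $n$ grows. However, a least-squares, kernel or nearest-neighbour estimator never sees which observation belongs to which node. For the fields considered here, the singularity disappears once these labels are removed:

1. For Gaussian fields, every symmetric event $A$ satisfies $\mathbb P(Z\in A)\le C\,\mathbb P(Z'\in A)^{1/q}$. The constants depend only on the dimension of one observation and on the extreme eigenvalues of the correlation matrix. We assume no stationarity, no bound on the degrees and no rate of decay of correlations (Theorem 2.3).
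2. An inequality of the same form holds for non-Gaussian Markov random fields with weak bounded interactions, even with unequal marginals (Theorem 2.4).
3. In the Gaussian case, the likelihood ratio of the unordered samples converges to that of two equivalent Gaussian measures (Theorem 2.5). Limit laws therefore transfer as well.

Two earlier results are closest to ours. Chen, Dafnis and Paouris (2015) prove the Gaussian inequality for *product* functions $F$. Han and Niles-Weed (2024) bound the $\chi^2$-divergence between a randomly permuted *independent* sample and an i.i.d. sample, uniformly in $n$. From them we take the use of a complex Gaussian integral together with the inequality of arithmetic and geometric means. Their permanent bound is the deterministic case of Lemma 5.1. Averaging over product states to control symmetric states is also the idea of Christandl, König and Renner (2009). Our new step is to pass to fractional moments with the coherent-state inequality of Lieb and Solovej (2016). This turns a bound for product functions into a bound for all symmetric functions.

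Section 2 states the main theorems, and Section 3 applies them to empirical processes and regression. Section 4 gives examples, and Section 5 contains the proofs. Appendix A lists the results quoted from the literature.

## 2. Comparison of Random Fields with Independent Samples

### 2.1. Notation and Definitions

Let $V$ be a set of $n$ sites and let the $Z(s)$ take values in a Polish space. Write $\mu$ for the average of their laws. Let $Z'=\{Z'(s):s\in V\}$ be i.i.d. with law $\mu$. A function of the sample is *symmetric* if it is invariant under all permutations of $V$. All functions are assumed measurable.

We say that $Z$ has the property $\mathsf C(C,q)$ if

$$\mathbb E F(Z)\le C\,\big(\mathbb E F(Z')^q\big)^{1/q}\qquad\text{for all symmetric }F\ge0. \tag{2.1}$$

The property passes from $Z$ to $\{h(Z(s)):s\in V\}$ for any map $h$. The observed data may therefore have any marginal law, with or without a density.

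We write $\|U\|_{\mathbb P,p}=(\mathbb E|U|^p)^{1/p}$. For matrices and operators, $\|\cdot\|$ is the operator norm. The standard normal law on $\mathbb R^d$ is $\gamma$. A *standard Gaussian field* is a jointly Gaussian field in which each $Z(s)$ has law $\gamma$. Its $nd\times nd$ covariance matrix is $\Sigma$.

The following condition abstracts the concliques of Kaiser, Lahiri and Nordman (2012), which are sets of pairwise non-adjacent nodes.

**Condition 2.1.** The set $V$ is partitioned into non-empty sets $V_1,\dots,V_\chi$, and $\mu_j$ is the average law of the $Z(s)$, $s\in V_j$. For each $j$ there is a $\sigma$-algebra $\mathcal W_j\supseteq\sigma(Z(s):s\notin V_j)$, given which the $Z(s)$, $s\in V_j$, are independent with $\mu_j$-densities $k_s\in L^2(\mu_j)$. Moreover, for some $\Lambda\ge2$ and all $j$:

(a) For all functions $f_s\ge0$,
$$\mathbb E\prod_{s\in V_j}f_s(k_s)\le\prod_{s\in V_j}\|f_s(k_s)\|_{\mathbb P,\Lambda}.$$

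(b) The operator $T_j=|V_j|^{-1}\sum_{s\in V_j}\mathbb E[(k_s-1)\otimes(k_s-1)]$ on $L^2(\mu_j)$ has finite trace, and $\|T_j\|<1$.

### 2.2. The Comparison Inequality

**Theorem 2.2.** *Assume Condition 2.1. Let $F\ge0$ be invariant under permutations within each $V_j$. Then*

$$\mathbb E F(Z)\le\prod_{j=1}^{\chi}\det(I-T_j)^{-1/\chi}\ \Big(\int F^{\chi\Lambda}\,\mathrm d\bigotimes_{j=1}^{\chi}\mu_j^{\otimes V_j}\Big)^{1/(\chi\Lambda)}.$$

For Gaussian fields one class suffices, and we obtain our main result. For $0\le t<1$, set

$$C_d(t)=\prod_{k=1}^\infty(1-t^k)^{-\binom{k+d-1}{k}}<\infty .$$

**Theorem 2.3.** *Let $Z$ be a standard Gaussian field with non-singular $\Sigma$, and let $q>1+\|\Sigma-I\|$. Then $Z$ has the property $\mathsf C(C_d(t),q)$, where*

$$t=\max\Big\{1-\lambda_{\min}(\Sigma),\ \frac{\|\Sigma-I\|}{q-1}\Big\}<1 .$$

*The range of $q$ is optimal. If $d=1$ and $\Sigma\ne I$ has non-negative entries and constant row sums, then (2.1) fails for every $1\le q\le1+\|\Sigma-I\|$ and every finite $C$.*

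Suppose for instance that $t=\|\Sigma-I\|<1$, and take $q=2$. By duality, the $\chi^2$-divergence of the randomly permuted field from $Z'$ is at most $C_d(t)^2-1$. For small $t$, the unordered field thus coincides with an i.i.d. sample with high probability under a suitable coupling, however large $n$ is.

For the next theorem, let $\operatorname{osc}_s(U)$ be the largest change of a function $U$ that can be caused by changing the coordinate $s$.

**Theorem 2.4.** *Let $Z$ be a Markov random field on a graph with degrees at most $\Delta$. Assume that $Z$ has a positive density with respect to $\nu^{\otimes V}$, where $\nu$ is a probability measure, and that its single-site conditional $\nu$-densities lie in $[\kappa^{-1},\kappa]$. Assume also that*

$$\log\mathbb E\,e^{U(Z)-\mathbb EU(Z)}\le c_0\sum_{s\in V}\operatorname{osc}_s(U)^2\qquad\text{for all bounded }U. \tag{2.2}$$

*Then $Z$ has the property $\mathsf C(C,q)$, where $C$ and $q$ depend only on $\Delta$, $\kappa$ and $c_0$.*

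Inequality (2.2) holds if all row and column sums of Dobrushin's interdependence matrix are at most some $\alpha<1$, and $c_0$ then depends only on $\alpha$ (Külske, 2003).

### 2.3. Contiguity and Limit Laws

Consider a sequence of standard Gaussian fields with $n\to\infty$, fixed $d$ and

$$\underline\lambda I\le\Sigma_n\le\overline\lambda I\qquad\text{for constants }0<\underline\lambda\le\overline\lambda<\infty. \tag{2.3}$$

Let $P_n$ be the law of the field after a uniformly random permutation of the sites. Put $Q_n=\gamma^{\otimes n}$ and $L_n=\mathrm dP_n/\mathrm dQ_n$. Let $e_1,e_2,\dots$ be the non-constant orthonormal Hermite polynomials on $\mathbb R^d$, and define

$$S_n(z)=\Big(n^{-1/2}\sum_{s}e_j(z_s)\Big)_{j\ge1}\in\mathbb R^{\mathbb N}.$$

Write $\Gamma_n$ for the covariance matrix of $S_n(Z)$. Let $\zeta$ be a sequence of independent standard normal variables.

**Theorem 2.5.** *Under (2.3), $P_n$ and $Q_n$ are mutually contiguous. Suppose in addition that $\Gamma_n\to\Gamma$ entrywise, which always holds along a subsequence. Then $\mathcal N(0,\Gamma)$ has an almost surely positive density $\ell$ with respect to the law of $\zeta$, and*

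$$(S_n,L_n)\Rightarrow(\zeta,\ell(\zeta))\qquad\text{under }Q_n.$$

For $d=1$, the matrix $\Gamma$ is diagonal with entries $v_k=\lim n^{-1}\sum_{s,s'}\Sigma_n(s,s')^k$, and

$$\ell(\zeta)=\prod_{k\ge1}v_k^{-1/2}\exp\big((1-v_k^{-1})\zeta_k^2/2\big).$$

Asymptotically, the dependence changes the variances of the Hermite moments of the unordered sample and nothing else.

**Corollary 2.6.** *Assume (2.3).*

(a) *Let the $F_n$ be symmetric with values in $[0,1]$. Suppose that there is a number $c$ such that $\int F_n\,\mathrm d((1+h/\sqrt n)\gamma)^{\otimes n}\to c$ for every bounded $h$ with $\int h\,\mathrm d\gamma=0$. Then $\mathbb EF_n(Z)\to c$.*

(b) *If $\Gamma_n$ converges, then the empirical process of $Z$ over any countable $\gamma$-Donsker class converges weakly to a centred Gaussian process.*

By (a), an i.i.d. limit law of a symmetric statistic holds unchanged for the field whenever it is insensitive to $n^{-1/2}$-perturbations of the marginal. This is a general form of the "whitening by windowing" effect known for kernel smoothers (Hart, 1996).

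## 3. Non-parametric Regression on Graphs

### 3.1. Tail Bounds and Empirical Processes

**Corollary 3.1.** *Let $Z$ have the property $\mathsf C(C,q)$. Let $R$ be a symmetric statistic and $b>0$. If $\mathbb P(R(Z')>a+bu)\le e^{-u}$ for all $u\ge0$, then for all $u\ge0$*

$$\mathbb P\big(R(Z)>a+bq(u+\log C)\big)\le e^{-u},\qquad \mathbb ER(Z)\le a+bq(1+\log C).$$

*Proof.* Apply (2.1) to indicator functions and integrate the tail. ∎

The leading term $a$ is unchanged. The next result requires neither tail bounds nor entropy conditions.

**Theorem 3.2.** *Let $Z$ have the property $\mathsf C(C,q)$. There is a constant $C'$, depending only on $C$ and $q$, such that for every countable class $\mathcal G\subseteq L^1(\mu)$*

$$\mathbb E\sup_{g\in\mathcal G}\Big|\sum_{s}\big(g(Z(s))-\mu g\big)\Big|\le C'\,\mathbb E\sup_{g\in\mathcal G}\Big|\sum_{s}\big(g(Z'(s))-\mu g\big)\Big|.$$

*For a standard Gaussian field, this holds with a constant depending only on $d$ and an upper bound for $\|\Sigma\|$, even if $\Sigma$ is singular.*

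### 3.2. Rate of Convergence

Let $(X,Y)$ be a field with equal marginals on $n\ge2$ sites. Write $\mu_X$ for the design law and $m$ for the regression function. Let $m_n$ be a least-squares estimator over a pointwise separable class $\mathcal F$. Let $H_{\mathcal F}(\epsilon)$ bound the empirical $L^1$-covering numbers of $\mathcal F$ for all designs. The letter $c$ denotes absolute constants.

**Theorem 3.3.** (a) *Let $(X,Y)$ have the property $\mathsf C(C,q)$. Let $Y$ and all $f\in\mathcal F$ be bounded by $B\ge1$. Then*

$$\mathbb E\!\int|m_n-m|^2\mathrm d\mu_X\le2\inf_{f\in\mathcal F}\int|f-m|^2\mathrm d\mu_X+cB^4\,\frac{\log H_{\mathcal F}\big(\tfrac1{40Bn}\big)+q(1+\log C)}{n}.$$

(b) *Assume (1.1) with $|m|,|\varsigma|\le B$, and let $X$ have the property $\mathsf C(C,q)$. Let the errors be centred and independent of $X$, with covariance matrix at most $\sigma^2I$. Let $\mathcal F$ be a linear space of dimension $K\ge1$, and let $\hat m_n$ be $m_n$ truncated at $\pm B$. Then*

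$$\mathbb E\!\int|\hat m_n-m|^2\mathrm d\mu_X\le8\inf_{f\in\mathcal F}\int|f-m|^2\mathrm d\mu_X+cB^2\,\frac{K(\log n+\sigma^2)+q(1+\log C)}{n}.$$

Part (a) includes non-linear sieves such as neural networks. The dependence adds only a term of order $1/n$ to the i.i.d. bound, whatever the complexity of $\mathcal F$.

## 4. Examples of Application

**Example 4.1 (Conditional autoregression).** Let $H$ be the adjacency matrix of any finite graph. Suppose that $I-\eta H$ is positive definite with condition number at most $\varrho$. Standardize the coordinates of a $\mathcal N(0,(I-\eta H)^{-1})$ vector. The resulting $\Sigma$ has its eigenvalues in $[1/\varrho,\varrho]$, so $\|\Sigma-I\|\le\varrho-1$. Theorem 2.3 applies with every $q>\varrho$, uniformly over all graphs. The same holds for a vector of several independent fields of this kind.

Now generate design and errors from such independent components. Suppose that the design lies in $[0,1]^d$ and that $m$ is Hölder continuous of order $r\le1$. The Haar sieve of level $j$ has dimension $2^{jd}$ and squared approximation error $O(2^{-2rj})$. Theorem 3.3(b) then gives the rate $(\log n/n)^{2r/(2r+d)}$ for the wavelet estimator of Krebs (2016) on any sequence of graphs.

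**Example 4.2 (Role of the assumptions).** If two coordinates of a Gaussian field coincide, a tie has probability one under $Z$ and zero under $Z'$. Hence $C$ must depend on $\lambda_{\min}(\Sigma)$. It must also depend on $d$: two vectors with cross-covariance $I/2$ can be distinguished from independent ones by their inner product as $d\to\infty$.

Mixing conditions alone cannot give (2.1). Take independent triples $(U,U',U+U'\bmod1)$, where $U$ and $U'$ are independent and uniform on $[0,1]$. This field is finitely dependent and pairwise independent. Yet the symmetric event that three observations satisfy $x+y=z\bmod1$ has probability one under $Z$ and zero under $Z'$.

## 5. Proofs of the Results in Section 2 and Section 3

The first lemma is the key estimate.

**Lemma 5.1.** *Let $\mu$ be a probability measure, and let $k_1,\dots,k_n$ be random probability densities in $L^2(\mu)$ with $n^{-1}\sum_i\mathbb Ek_i=1$. Suppose that they satisfy the product inequality of Condition 2.1(a) with some $\Lambda\ge1$. Suppose that $T=n^{-1}\sum_i\mathbb E[(k_i-1)\otimes(k_i-1)]$ has finite trace and $\|T\|<1$. Put*

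$$\Psi(z_1,\dots,z_n)=\frac1{n!}\sum_{\pi}\prod_{i=1}^nk_i(z_{\pi(i)}),$$

*where $\pi$ runs over all permutations. Then*

$$\mathbb E\|\Psi\|_{L^2(\mu^{\otimes n})}^{2/\Lambda}\le\det(I-T)^{-1}.$$

*Proof.* Since $T1=0$, there is an orthonormal basis $u_0=1,u_1,u_2,\dots$ of $L^2(\mu)$ with $Tu_l=\theta_lu_l$. Fix a finite index $J$. Let $g_0,\dots,g_J$ be independent standard complex Gaussian variables, independent of the $k_i$, so that each $|g_l|^2$ is standard exponential. Put $g=\sum_{l\le J}g_lu_l$.

Let $\Psi_J$ be the projection of $\Psi$ onto the $n$-th tensor power of $\operatorname{span}(u_0,\dots,u_J)$. It is a symmetric tensor, and

$$\langle\Psi_J,g^{\otimes n}\rangle=\prod_i\langle k_i,g\rangle.$$

The direction of $g$ is uniform and independent of its length. We apply Proposition A.1 with $\varphi(x)=x^{1/\Lambda}$ and use homogeneity. For fixed $k_1,\dots,k_n$ this gives

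$$\mathbb E_g\prod_i|\langle k_i,g\rangle|^{2/\Lambda}\ \ge\ \|\Psi_J\|^{2/\Lambda}\,\mathbb E|g_0|^{2n/\Lambda}. \tag{5.1}$$

Now fix $g$ and average over the $k_i$. The product inequality and the inequality of arithmetic and geometric means give

$$\mathbb E_k\prod_i|\langle k_i,g\rangle|^{2/\Lambda}\le\Big(\frac1n\sum_i\mathbb E_k|\langle k_i,g\rangle|^2\Big)^{n/\Lambda}=\Big(|g_0|^2+\sum_{l=1}^J\theta_l|g_l|^2\Big)^{n/\Lambda}. \tag{5.2}$$

The mixed terms with $g_0$ vanish because $\sum_i\mathbb E(k_i-1)=0$.

For $y,a\ge0$ we have

$$\mathbb E(|g_0|^2+y)^a=e^y\int_y^\infty x^ae^{-x}\,\mathrm dx\le e^y\,\mathbb E|g_0|^{2a}.$$

Combine this with (5.1) and (5.2), taking $a=n/\Lambda$. The factor $\mathbb E|g_0|^{2n/\Lambda}$ cancels, and

$$\mathbb E\|\Psi_J\|^{2/\Lambda}\le\mathbb E\exp\Big(\sum_{l=1}^J\theta_l|g_l|^2\Big)=\prod_{l=1}^J(1-\theta_l)^{-1}.$$

Monotone convergence in $J$ completes the proof. ∎

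*Proof of Theorem 2.2.* We may assume that $F$ is bounded. Put $q=\chi\Lambda$, $F_0=F$ and

$$F_j=\Big(\int F_{j-1}^q\,\mathrm d\mu_j^{\otimes V_j}\Big)^{1/q}.$$

Thus $F_j$ depends only on the coordinates in $V_{j+1},\dots,V_\chi$ and is symmetric within each of these sets. The constant $F_\chi$ is the norm in the statement. Define $p_j\in[1,\infty]$ by $1/p_j=1-j/\chi$.

Let $\Psi_j$ be the symmetrized product of the $k_s$, $s\in V_j$. Since $\|\Psi_j\|_1=1$, interpolation gives $\|\Psi_j\|_{r/(r-1)}\le\|\Psi_j\|_2^{2/r}$ for $r\ge2$.

Take $p=p_{j-1}$ and $r=q/p=(\chi-j+1)\Lambda\ge2$. The coordinates outside $V_j$ are $\mathcal W_j$-measurable. Symmetry within $V_j$ and Hölder's inequality therefore yield

$$\mathbb E[F_{j-1}(Z)^p\mid\mathcal W_j]=\int F_{j-1}^p\,\Psi_j\,\mathrm d\mu_j^{\otimes V_j}\le F_j(Z)^p\,\|\Psi_j\|_2^{2p/q}.$$

Take expectations and use Hölder's inequality with $1/p_{j-1}=1/p_j+1/\chi$. By Lemma 5.1,

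$$\|F_{j-1}(Z)\|_{\mathbb P,p_{j-1}}\le\|F_j(Z)\|_{\mathbb P,p_j}\big(\mathbb E\|\Psi_j\|_2^{2/\Lambda}\big)^{1/\chi}\le\|F_j(Z)\|_{\mathbb P,p_j}\det(I-T_j)^{-1/\chi}.$$

Apply this for $j=1,\dots,\chi$. ∎

From now on, $\mathcal U_\rho f(z)=\mathbb Ef(\rho z+\sqrt{1-\rho^2}\,\xi)$, with $\xi$ standard normal, is the Ornstein–Uhlenbeck operator in any dimension. It multiplies Hermite polynomials of degree $k$ by $\rho^k$, and it preserves symmetry.

*Proof of Theorem 2.3.* If $t=0$, then $\Sigma=I$ and the claim is trivial. Let $t>0$.

*The case $q\ge2$.* By the definition of $t$, the matrix $I+(\Sigma-I)/t$ lies between $0$ and $qI$. Its diagonal blocks are identity matrices, so it is the covariance matrix of a standard Gaussian field $W$. With an independent standard normal vector $\xi$, we can realize

$$Z=\sqrt t\,W+\sqrt{1-t}\,\xi.$$

We verify Condition 2.1 with $\chi=1$, $\mathcal W_1=\sigma(W)$ and $\Lambda=q$. Here $k_s\in L^2(\gamma)$ is the $\gamma$-density of $\mathcal N(\sqrt t\,W(s),(1-t)I)$. It is a function of $W(s)$, so (a) follows from Proposition A.2.

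For centred $f$ we have $\langle k_s-1,f\rangle=\mathcal U_{\sqrt t}f(W(s))$. Hence $T_1$ agrees with $\mathcal U_t$ on centred functions. Its non-zero eigenvalues are $t^k$, $k\ge1$, with multiplicities $\binom{k+d-1}{k}$. Thus (b) holds and $\det(I-T_1)^{-1}=C_d(t)$. Theorem 2.2 gives the claim.

*The case $q<2$.* Put $\rho^2=q-1$ and $\Sigma'=I+(\Sigma-I)/\rho^2$. Then $\|\Sigma'-I\|\le t<1$. Let $W$ be the standard Gaussian field with covariance matrix $\Sigma'$. The first case applies to $W$ with exponent $2$. Together with Proposition A.3(a), it gives

$$\mathbb EF(Z)=\mathbb E\,\mathcal U_\rho F(W)\le C_d(t)\|\mathcal U_\rho F\|_2\le C_d(t)\|F\|_q.$$

*Optimality.* Let $v>1$ be the common row sum. The matrix $\Sigma-I$ is symmetric with non-negative entries, so $\|\Sigma-I\|=v-1$. The symmetric statistic $n^{-1/2}\sum_sz_s$ has law $\mathcal N(0,v)$ under $Z$ and law $\mathcal N(0,1)$ under $Z'$. By duality, (2.1) would imply that $\exp((1-1/v)x^2/2)$ belongs to $L^{q/(q-1)}(\gamma)$. This is false for $q\le v$. ∎

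*Proof of Theorem 2.4.* We may assume $\kappa>1$ and $\Delta\ge1$. Partition $V$ into $\chi\le\Delta+1$ concliques and put $\mathcal W_j=\sigma(Z(s):s\notin V_j)$. The required conditional independence follows from the Markov property.

*Step 1: Condition 2.1(b).* The densities $k_s$ lie in $[\kappa^{-2},\kappa^2]$. For centred $f\in L^2(\mu_j)$, the Cauchy–Schwarz inequality gives

$$\langle k_s-1,f\rangle^2=\langle k_s-\kappa^{-2},f\rangle^2\le(1-\kappa^{-2})\int f^2k_s\,\mathrm d\mu_j.$$

Averaging yields $\|T_j\|\le1-\kappa^{-2}$. Also $\operatorname{tr}T_j\le\kappa^2$, and so

$$\det(I-T_j)^{-1}\le\exp\Big(\frac{\operatorname{tr}T_j}{1-\|T_j\|}\Big)\le e^{\kappa^4}.$$

*Step 2: Condition 2.1(a).* The density $k_s$ is a function of the block $Z(\mathrm{Ne}(s))$ of neighbours of $s$. Split $V_j$ into at most $\Delta^3+1$ classes in which distinct sites have distance at least $4$. By Hölder's inequality it suffices to treat one class, at the cost of multiplying $\Lambda$ by $\Delta^3+1$.

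The blocks of one class are disjoint and non-adjacent. They are therefore independent given the field outside their union. Changing one coordinate changes the joint density by a factor of at most $\kappa^2$. Hence the conditional law of each block has a density $p_s\in[1/M,M]$ with respect to its marginal law, where $M=\kappa^{4\Delta}$.

Let $f_s\ge0$ be a function of the block of $s$. We may assume that $f_s$ is bounded and that $\mathbb Ef_s=1$. Let $\phi_s$ be its conditional expectation given the field outside the blocks, and put $\delta_s=\mathbb E|f_s-1|$. Then

$$\mathbb E\prod_sf_s=\mathbb E\prod_s\phi_s,\qquad\mathbb E\phi_s=1,\qquad|\phi_s-1|\le M\delta_s.$$

Moreover, $\phi_s$ depends only on sites within distance $2$ of $s$. For any subset $\mathcal I$ of the class, (2.2) gives

$$\mathbb E\prod_{s\in\mathcal I}\phi_s\le\mathbb E\exp\sum_{s\in\mathcal I}(\phi_s-1)\le\exp\Big(A\sum_{s\in\mathcal I}\delta_s^2\Big),\qquad A=4c_0M^2(1+\Delta^2)^2. \tag{5.3}$$

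Put $\Lambda_0=2+16A$ and $\mathcal I=\{s:\delta_s\le1/\Lambda_0\}$. For $y\ge-1$,

$$(1+y)^{\Lambda_0}\ge1+\Lambda_0y+\tfrac12\Lambda_0(\Lambda_0-1)y_+^2.$$

Since $\mathbb E(f_s-1)_+=\delta_s/2$, it follows that $\mathbb Ef_s^{\Lambda_0}\ge1+\Lambda_0(\Lambda_0-1)\delta_s^2/8$. Using $\log(1+x)\ge x/2$ on $[0,1]$, we get

$$\|f_s\|_{\mathbb P,\Lambda}\ge e^{A\delta_s^2}\qquad\text{for }s\in\mathcal I\text{ and }\Lambda\ge\Lambda_0. \tag{5.4}$$

For $s\notin\mathcal I$ we have $\|f_s\|_{\mathbb P,\Lambda}\ge\|f_s\|_{\mathbb P,2}\ge1/\beta$, where $\beta=(1+\Lambda_0^{-2})^{-1/2}<1$. Write $p_s=1/M+(p_s-1/M)$ and apply Hölder's inequality to the second part. This gives

$$\phi_s\le\|f_s\|_{\mathbb P,\Lambda}\Big(\frac\beta M+\Big(1-\frac1M\Big)^{1-1/\Lambda}M^{1/\Lambda}\Big).$$

The bracket is less than $1$ once $\Lambda$ is large in terms of $M$ and $\beta$. Together with (5.3) and (5.4), this proves (a).

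*Step 3: the marginals.* Theorem 2.2 gives $\mathbb EF(Z)\le e^{\kappa^4}\|F(Z'')\|_{\mathbb P,\chi\Lambda}$, where the $Z''(s)$ are independent with law $\mu_j$ for $s\in V_j$.

The field $Z''$ itself satisfies Condition 2.1 with one class, the trivial $\sigma$-algebra and exponent $2$. Its densities $\mathrm d\mu_j/\mathrm d\mu$ are deterministic and lie in $[\kappa^{-2},\kappa^2]$, so Step 1 applies again. Theorem 2.2 for $Z''$ and $F^{\chi\Lambda}$ now proves $\mathsf C(e^{2\kappa^4},2\chi\Lambda)$. ∎

*Proof of Theorem 2.5.* For symmetric $F$ we have $\mathbb EF(Z)=\int FL_n\,\mathrm dQ_n$. By Theorem 2.3 and duality, the $L_n$ are bounded in $L^p(Q_n)$ for some $p>1$. They are thus uniformly integrable, and $P_n$ is contiguous to $Q_n$.

*Step 1: a central limit theorem.* For a polynomial $f$, consider the function $n^{-1/2}\sum_sf(z_s)$. Under the law of $Z$, its gradient has a bounded fourth moment. Its Hessian is block diagonal, so the fourth moment of the operator norm of the Hessian is $O(1/n)$.

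The Gaussian Poincaré inequality shows that each entry of $\Gamma_n$ is bounded. If $\Gamma_n\to\Gamma$, then Proposition A.3(b) and the Cramér–Wold device give $S_n\Rightarrow\mathcal N(0,\Gamma)$ under $P_n$. Linear combinations whose variance tends to zero converge trivially.

*Step 2: approximation by polynomials.* Put $\rho^2=1-\underline\lambda/2$. The matrices $I+(\Sigma_n-I)/\rho^2$ again satisfy (2.3), with other constants. The densities $L_n'$ of the corresponding permuted fields therefore satisfy $\|L'_n\|_p\le C$ for some $p>1$ and $C<\infty$. Moreover, $L_n=\mathcal U_\rho L'_n$.

Let $\pi_n$ be the part of degree at most $k$ in the Hermite expansion of $\mathcal U_\rho(L_n'\wedge R)$. It is a symmetric polynomial, and

$$\|\pi_n\|_2\le R,\qquad\|L_n-\pi_n\|_1\le C^pR^{1-p}+\rho^kR.$$

Given $\epsilon>0$, choose $R$ and then $k$, independently of $n$, so that the last bound is at most $\epsilon$.

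For a finitely supported multi-index $\alpha$, consider the products in which each $e_j$ is evaluated at $\alpha_j$ sites, all sites being distinct. Let $\psi_{n,\alpha}$ be their sum, normalized in $L^2(Q_n)$. These functions are orthonormal. The polynomial $\pi_n$ is a combination of those with $\sum_j\alpha_j\deg e_j\le k$. This is a fixed finite set of indices, and the coefficients are bounded by $R$.

As in Rubin and Vitale (1980), we have

$$\psi_{n,\alpha}-\prod_jh_{\alpha_j}(S_{n,j})\to0\quad\text{in }Q_n\text{-probability}, \tag{5.5}$$

where the $h_i$ are the univariate orthonormal Hermite polynomials. To see this, expand the logarithm of $\prod_s(1+n^{-1/2}\sum_jx_je_j(z_s))$ as a formal power series in $x$. By the law of large numbers, it equals $\sum_j(x_jS_{n,j}-x_j^2/2)$ up to coefficients which tend to zero in probability. Exponentiating and comparing the coefficients of $x^\alpha$ gives (5.5).

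*Step 3: identification of the limit.* Let $\Gamma_n\to\Gamma$, and let $(\zeta,L)$ be a subsequential limit of the tight sequence $(S_n,L_n)$ under $Q_n$. Pass to a further subsequence along which the coefficients of $\pi_n$ converge. By Step 2, there is a polynomial $\pi$ with $\mathbb E(|L-\pi(\zeta)|\wedge1)\le\epsilon$. As $\epsilon$ is arbitrary, $L=\ell(\zeta)$ almost surely for some function $\ell$.

For bounded continuous $\varphi$, uniform integrability and Step 1 give

$$\mathbb E[\varphi(\zeta)\ell(\zeta)]=\lim\int\varphi(S_n)\,\mathrm dP_n=\int\varphi\,\mathrm d\mathcal N(0,\Gamma).$$

So $\ell$ is the density of $\mathcal N(0,\Gamma)$, and the limit does not depend on the subsequence. Two Gaussian measures are equivalent or singular by the Feldman–Hájek theorem. Hence $\ell(\zeta)>0$ almost surely.

By Le Cam's first lemma, $Q_n$ is contiguous to $P_n$ along every subsequence on which $\Gamma_n$ converges. It is therefore contiguous along the whole sequence. ∎

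*Proof of Corollary 2.6.* For centred $h\in L^2(\gamma)$, put $\zeta(h)=\sum_j\langle h,e_j\rangle\zeta_j$. By $L^2$-approximation, $n^{-1/2}\sum_sh(z_s)$ converges in law to $\zeta(h)$ under $Q_n$, jointly with $S_n$.

(a) Every subsequence has a further subsequence along which $\Gamma_n$ converges and $(S_n,L_n,F_n)\Rightarrow(\zeta,\ell(\zeta),F)$ under $Q_n$. The products $\prod_s(1+h(z_s)/\sqrt n)$ are bounded in $L^2(Q_n)$ and converge jointly to $\exp(\zeta(h)-\|h\|_2^2/2)$. The hypothesis thus gives $\mathbb E[(F-c)e^{\zeta(h)}]=0$ for all bounded centred $h$.

These exponentials span a dense subspace of $L^2(\sigma(\zeta))$, so $\mathbb E[F\mid\zeta]=c$. Consequently, $\mathbb EF_n(Z)\to\mathbb E[F\ell(\zeta)]=c$.

(b) Asymptotic equicontinuity is a statement about symmetric events, so it transfers by contiguity. By Theorem 2.5 and uniform integrability, the finite-dimensional limits are the laws of the $\zeta(h)$ under $\mathcal N(0,\Gamma)$. These are centred Gaussian. ∎

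*Proof of Theorem 3.2.* We may assume that $\mu g=0$ for all $g$ and that the expectation $R$ on the right-hand side is finite. Let $G=\sup_{g\in\mathcal G}|g|$. Symmetrization gives $\mathbb E\max_sG(Z'(s))\le2R$, so this maximum exceeds $4R$ with probability at most $1/2$. Consider the disjoint events on which a given site is the only one with $G>4R$. By independence,

$$n\int_{\{G>4R\}}G\,\mathrm d\mu\le2\,\mathbb E\max_sG(Z'(s))\le4R.$$

Put $\tilde g=g1_{\{G\le4R\}}-\mu(g1_{\{G\le4R\}})$ and $F(z)=\sup_g|\sum_s\tilde g(z_s)|$. Replacing $g$ by $\tilde g$ changes either expected supremum by at most $8R$. Thus $\mathbb EF(Z')\le9R$. Since $|\tilde g|\le8R$, Proposition A.4(a) gives $\|F(Z')\|_{\mathbb P,q}\le17c_qR$. The first claim follows from (2.1), with $C'=8+17c_qC$.

For the second claim, regard $\Sigma-I$ as $d^2$ matrices of size $n\times n$ with zero diagonal. Write each as $A_1+iA_2$ with $A_1,A_2$ Hermitian. Apply Proposition A.4(b) to all of these and take the common refinement of the partitions. For small enough $\epsilon$, the covariance matrix on each part is within $1/2$ of the identity. The number of parts is bounded in terms of $d$ and $\|\Sigma\|$.

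Each part has the property $\mathsf C(C_d(1/2),2)$. By Jensen's inequality, the i.i.d. expectation for a part is at most $R$. It remains to sum over the parts. ∎

*Proof of Theorem 3.3.* We use the symmetric statistics $R_1$ and $R_2$ of Proposition A.5.

(a) Corollary 3.1 bounds $\mathbb ER_1$ by the last term in the statement. Since $m_n$ minimizes $D_n$, we have $\|m_n-m\|^2\le R_1+2D_n(f)$ for each $f\in\mathcal F$. Finally, $\mathbb ED_n(f)=\|f-m\|^2$.

(b) We have $\|\hat m_n-m\|^2\le2R_2+8\|m_n-m\|_n^2$. Corollary 3.1 gives

$$\mathbb ER_2\le cB^2\,\frac{K\log n+q(1+\log C)}{n}.$$

Given $X$, the fitted values are the orthogonal projection of $Y$ onto a space of dimension at most $K$, and $\operatorname{Cov}(Y\mid X)\le B^2\sigma^2I$. Therefore

$$\mathbb E\|m_n-m\|_n^2\le\inf_{f\in\mathcal F}\|f-m\|^2+B^2\sigma^2K/n.\qquad∎$$

## Appendix A. Inequalities from the Literature

**Proposition A.1** (Lieb and Solovej, 2016). *Let $\psi$ be a symmetric unit vector in $(\mathbb C^J)^{\otimes n}$, and let $u$ be uniform on the unit sphere of $\mathbb C^J$. For every concave $\varphi:[0,1]\to\mathbb R$,*
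$$\mathbb E\varphi(|\langle\psi,u^{\otimes n}\rangle|^2)\ge\mathbb E\varphi(|u_1|^{2n}).$$

**Proposition A.2** (Chen, Dafnis and Paouris, 2015). *Let $W$ be a standard Gaussian field with covariance matrix at most $\Lambda I$. Then $\mathbb E\prod_sf_s(W(s))\le\prod_s\|f_s\|_{L^\Lambda(\gamma)}$ for all $f_s\ge0$.*

**Proposition A.3.** (a) (Nelson, 1973) *Under the standard Gaussian measure in any dimension, $\|\mathcal U_\rho f\|_2\le\|f\|_{1+\rho^2}$ for $0\le\rho\le1$.*

(b) (Chatterjee, 2009) *Let $Z\sim\mathcal N(0,\Sigma)$ and let $f$ be a polynomial with $v=\operatorname{Var}f(Z)>0$. The total variation distance between $f(Z)$ and a normal variable with the same mean and variance is at most*
$$2\sqrt5\,v^{-1}\|\Sigma\|^{3/2}\big(\mathbb E|\nabla f(Z)|^4\big)^{1/4}\big(\mathbb E\|\nabla^2f(Z)\|^4\big)^{1/4}.$$

**Proposition A.4.** (a) (Hoffmann-Jørgensen; see Ledoux and Talagrand, 1991, Chapter 6) *Let $F$ be the norm of a sum of independent centred random vectors, each of norm at most $b$. Then $\|F\|_{\mathbb P,q}\le c_q(\mathbb EF+b)$, where $c_q$ depends only on $q\ge1$.*

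(b) (Marcus, Spielman and Srivastava, 2015) *For each $\epsilon>0$ there is an $r$ with the following property. The index set of every Hermitian matrix $A$ with zero diagonal has a partition into at most $r$ parts whose principal submatrices have norm at most $\epsilon\|A\|$.*

In the last proposition, $\|\cdot\|$ is the $L^2(\mu_X)$-norm and $\|\cdot\|_n$ is its empirical version.

**Proposition A.5** (Györfi et al., 2002, Theorems 11.4 and 11.2, with the covering bounds of Theorems 9.4 and 9.5). *Let the data be i.i.d.*

(a) *In the setting of Theorem 3.3(a), put*
$$D_n(f)=\frac1n\sum_s\big(|f(X(s))-Y(s)|^2-|m(X(s))-Y(s)|^2\big)$$
*and $R_1=\sup_{f\in\mathcal F}(\|f-m\|^2-2D_n(f))$. For $y>0$,*
$$\mathbb P(R_1>1/n+y)\le14\,H_{\mathcal F}\big(\tfrac1{40Bn}\big)\,e^{-ny/(cB^4)}.$$

(b) *In the setting of Theorem 3.3(b), put $R_2=\sup_f(\|f-m\|-2\|f-m\|_n)_+^2$, where $f$ runs over the elements of $\mathcal F$ truncated at $\pm B$. For $y\ge B^2/n$,*
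$$\mathbb P(R_2>y)\le n^{cK}e^{-ny/(cB^2)}.$$

## References

Arcones, M. A. (1994). Limit theorems for nonlinear functionals of a stationary Gaussian sequence of vectors. *Ann. Probab.* 22, 2242–2274.

Barrera, D. and Gobet, E. (2021). Generalization bounds for nonparametric regression with β-mixing samples. arXiv:2108.00997.

Bradley, R. C. (1989). A caution on mixing conditions for random fields. *Statist. Probab. Lett.* 8, 489–491.

Chatterjee, S. (2009). Fluctuations of eigenvalues and second order Poincaré inequalities. *Probab. Theory Related Fields* 143, 1–40.

Chen, W.-K., Dafnis, N. and Paouris, G. (2015). Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Adv. Math.* 280, 643–689.

Chen, X. and Christensen, T. (2015). Optimal uniform convergence rates and asymptotic normality for series estimators under weak dependence and weak conditions. *J. Econometrics* 188, 447–465.

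Christandl, M., König, R. and Renner, R. (2009). Postselection technique for quantum channels with applications to quantum cryptography. *Phys. Rev. Lett.* 102, 020504.

Dagan, Y., Daskalakis, C., Dikkala, N. and Jayanti, S. (2019). Learning from weakly dependent data under Dobrushin's condition. arXiv:1906.09247.

Györfi, L., Kohler, M., Krzyżak, A. and Walk, H. (2002). *A Distribution-Free Theory of Nonparametric Regression.* Springer.

Han, Y. and Niles-Weed, J. (2024). Approximate independence of permutation mixtures. arXiv preprint.

Hart, J. D. (1996). Some automated methods of smoothing time-dependent data. *J. Nonparametr. Stat.* 6, 115–142.

Kaiser, M. S., Lahiri, S. N. and Nordman, D. J. (2012). Goodness of fit tests for a class of Markov random field models. *Ann. Statist.* 40, 104–130.

Krebs, J. T. N. (2016). Non-parametric regression for spatially dependent data with wavelets. arXiv:1609.06744.

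Külske, C. (2003). Concentration inequalities for functions of Gibbs fields with application to diffraction and random Gibbs measures. *Comm. Math. Phys.* 239, 29–51.

Kurisu, D. and Matsuda, Y. (2024). Series ridge regression for spatial data on $\mathbb R^d$. arXiv:2402.02773.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces.* Springer.

Lieb, E. H. and Solovej, J. P. (2016). Proof of the Wehrl-type entropy conjecture for symmetric SU(N) coherent states. *Comm. Math. Phys.* 348, 567–578.

Marcus, A. W., Spielman, D. A. and Srivastava, N. (2015). Interlacing families II: mixed characteristic polynomials and the Kadison–Singer problem. *Ann. of Math.* 182, 327–350.

Nelson, E. (1973). The free Markoff field. *J. Funct. Anal.* 12, 211–227.

Rubin, H. and Vitale, R. A. (1980). Asymptotic distribution of symmetric statistics. *Ann. Statist.* 8, 165–170.

*Uniform convergence and optimal agnostic learning under Dobrushin dependence* (2026). arXiv:2612.24970.

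Yu, B. (1994). Rates of convergence for empirical processes of stationary mixing sequences. *Ann. Probab.* 22, 94–116.
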